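\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{center}
{\bf\large The Oracle Inequality for Folded-Concave Penalized Regression:\\
A Coordinatewise Proof}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short, self-contained proof of the oracle inequality of Uematsu and Tanaka (2017) for folded-concave penalized regression. The proof bounds the penalty from below by its value at a shrunken argument and sums over the coordinates. The $\ell_2$, $\ell_1$ and prediction bounds are then read off from a single inequality. No rearrangement lemma or cone condition is needed, and all three bounds improve: the concavity parameter disappears from the denominators. We also give a direct proof of the companion oracle property, and show that its asymptotic normality part requires one more condition than was originally stated.
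\end{abstract}

\section{Introduction}

Macroeconomic forecasters often have far more candidate predictors than observations. Penalized regression handles this situation when the coefficient vector is sparse. Common choices of penalty are the Lasso of Tibshirani (1996), the SCAD of Fan and Li (2001) and the MCP of Zhang (2010). Uematsu and Tanaka (2017), henceforth UT, justified their use in forecasting by an {\it oracle inequality}, which gives the same estimation and prediction bounds for a class of penalties containing all three.

For the Lasso, such bounds have a short textbook proof (B\"uhlmann and van de Geer, 2011, Ch.\ 6). For concave penalties, UT follow Loh and Wainwright (2015). They convert the $\ell_1$-norm of the error into a penalty, apply subadditivity, and convert back by a lemma that rests on sorting the coordinates of the error. This yields a cone condition, and the three bounds are then derived in turn.

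In this paper, we replace that passage by one observation. A nondecreasing penalty with slope $\lambda$ at the origin and concavity at most $\mu$ satisfies
\[
p_\lambda(v)\ \geq\ p_\lambda(\theta v)\ \geq\ \theta\lambda v-\theta^2\mu v^2/2
\qquad (v\geq0,\ 0<\theta\leq1).
\]
Shrinking the argument multiplies the slope by $\theta$, but multiplies the concavity by $\theta^2$. The slope must offset the noise level $\lambda/2$, which requires $\theta\geq1/2$. The concavity must be absorbed by the least squares loss, and under the assumptions of UT this happens when $\theta^2\leq1/2$. Both requirements can be met at once, so each coordinate can be treated separately.

Section \ref{sec2} sets up the model. Section \ref{sec3} states the oracle inequality, which is our main subject, and then the {\it oracle property}. Section \ref{sec4} gives concluding remarks. The Appendix contains the proofs, a counterexample and a comparison with earlier arguments.

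\section{Regression Model}\label{sec2}

We use the setting of UT. The data satisfy
\[
y=X\beta_0+u,
\]
where $y,u\in\mathbb{R}^T$ and $X=(x_{tj})\in\mathbb{R}^{T\times p}$. Let $A$ be the support of $\beta_0$, let $s=|A|$, and let $B$ be the complement of $A$. Subscripts $A$ and $B$ denote subvectors and submatrices, and $\|\beta\|_0$ is the number of nonzero entries of $\beta$. For $\lambda>0$, the objective function is
\[
Q_T(\beta)=(2T)^{-1}\|y-X\beta\|_2^2+\sum_{j=1}^p p_\lambda(|\beta_j|).
\]
The least squares term has gradient $G_{0T}=-X^\top u/T$ at $\beta_0$ and Hessian $H_T=X^\top X/T$. Their blocks are written $G_{0AT}$, $H_{BAT}$, and so on.

The three standard penalties vanish at zero. Their derivatives are $\lambda$ for the Lasso, $\min\{\lambda,(a\lambda-v)_+/(a-1)\}$ with $a>2$ for the SCAD, and $(\lambda-v/a)_+$ with $a\geq1$ for the MCP.

\section{Two Theoretical Results}\label{sec3}

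Assumptions \ref{dim}--\ref{rsc} are those of UT, with the same numbering.

\begin{ass}\label{dim}\rm
$\log p=O(T^\delta)$ and $s=O(T^{\delta_0})$, where $\delta,\delta_0\in(0,1)$.
\end{ass}

\begin{ass}\label{pen}\rm
On $[0,\infty)$, the penalty $p_\lambda$ is concave and nondecreasing, $p_\lambda(0)=0$, and $p_\lambda(v)+\mu v^2/2$ is convex for some $\mu>0$. On $(0,\infty)$, it is continuously differentiable with $p_\lambda'(0+)=\lambda$, and $p_\lambda(v)/v$ is nonincreasing.
\end{ass}

\noindent
One may take $\mu=1/(a-1)$ for the SCAD, $\mu=1/a$ for the MCP, and any $\mu>0$ for the Lasso. Our proofs use neither Assumption \ref{dim} nor the monotonicity of $p_\lambda(v)/v$.

\subsection{Oracle inequality}

\subsubsection{General result}

Randomness enters only through two events.

\begin{ass}\label{score}\rm
For a sequence $\lambda=o(1)$ and a constant $c_1>0$, the event $\mathcal{E}_1=\{\|G_{0T}\|_\infty\leq\lambda/2\}$ has probability $1-O(p^{-c_1})$.
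\end{ass}

\begin{ass}\label{rsc}\rm
For a diverging sequence $m=o(T)$ and constants $c_2>0$ and $\gamma>\mu/2$, the event
\[
\mathcal{E}_2=\left\{T^{-1}\|Xv\|_2^2\geq\gamma\|v\|_2^2\ \text{ whenever }\|v\|_0\leq m\right\}
\]
has probability $1-O(\exp(-c_2T))$.
\end{ass}

The parameter space is $\Theta=\{\beta\in\mathbb{R}^p:\|\beta\|_0\leq m-s\}$. It is understood to contain $\beta_0$, that is, $m\geq2s$. UT use this tacitly in the first line of their proof, and Section \ref{need} shows that their statement fails without it.

\begin{thm}[oracle inequality]\label{main}
Suppose that Assumptions \ref{pen}--\ref{rsc} hold. On $\mathcal{E}_1\cap\mathcal{E}_2$, and hence with probability at least $1-O(p^{-c_1})-O(\exp(-c_2T))$, the function $Q_T$ attains its minimum on $\Theta$. On the same event, every $\hat\beta\in\Theta$ with $Q_T(\hat\beta)\leq Q_T(\beta_0)$, and in particular every global minimizer on $\Theta$, satisfies
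\begin{itemize}
\item[(a)] $\displaystyle\|\hat\beta-\beta_0\|_2\leq\frac{3s^{1/2}\lambda}{\gamma}\leq\frac{6s^{1/2}\lambda}{2\gamma-\mu}$,
\item[(b)] $\displaystyle\|\hat\beta-\beta_0\|_1\leq\frac{10s\lambda}{\gamma}\leq\frac{24s\lambda}{2\gamma-\mu}$,
\item[(c)] $\displaystyle T^{-1/2}\|X(\hat\beta-\beta_0)\|_2\leq\frac{3s^{1/2}\lambda}{\gamma^{1/2}}\leq\frac{9s^{1/2}\lambda}{(2\gamma-\mu)^{1/2}}$.
\end{itemize}
\end{thm}

\noindent
Theorem 1 of UT asserts the rightmost bounds for some local minimizer on $\Theta$, so it is contained in Theorem \ref{main}. Those bounds diverge as $\gamma$ decreases to $\mu/2$, whereas the middle ones do not involve $\mu$. The proof, in Appendix \ref{proofs}, uses no auxiliary lemma.

\subsubsection{Which conditions does the result need?}\label{need}

First, $m\geq2s$ cannot be dropped. If $m<2s$, then $\Theta$ is empty or each of its points vanishes at some $j\in A$. The $\ell_2$-error of any such point is at least $\min_{j\in A}|\beta_{0j}|$. This can be arbitrarily large, because the assumptions do not restrict the sizes of the coefficients.

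Second, the condition $\gamma>\mu/2$ can be relaxed. Using $\mu/2$ in place of $\gamma$ in the two coordinate bounds of the proof turns its final inequality \eqref{master} into
\[
\frac12\Bigl(1-\frac{\theta^2\mu}{\gamma}\Bigr)\frac{\|X(\hat\beta-\beta_0)\|_2^2}{T}
+\Bigl(\theta-\frac12\Bigr)\lambda\|\hat\beta-\beta_0\|_1
\leq\frac{(1+\theta)^2s\lambda^2}{2\theta^2\mu}.
\]
If $\gamma>\mu/4$, some $\theta\in(1/2,1]$ makes both coefficients on the left positive. The rates in (a)--(c) then persist, with constants depending on $\gamma$ and $\mu$.

\subsection{Oracle property}

For completeness, we also treat the second theorem of UT. Put $d=\min_{j\in A}|\beta_{0j}|/2$ and $I_{0AA}=T\E[G_{0AT}G_{0AT}^\top]$. The additional assumptions are listed in Appendix \ref{assprop}.

\begin{thm}[oracle property]\label{prop}
Suppose that Assumptions \ref{pen} and \ref{sel} hold. Then there is an estimator $\hat\beta$ which, with probability tending to one, is a strict local minimizer of $Q_T$ on $\mathbb{R}^p$, and which satisfies
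\begin{itemize}
\item[(a)] $\hat\beta_B=0$,
\item[(b)] $\|\hat\beta_A-\beta_{0A}\|_2=O_p((s/T)^{1/2})$.
\end{itemize}
If Assumption \ref{clt} also holds for the unit vectors $b=b_T\in\mathbb{R}^s$, then
\begin{itemize}
\item[(c)] $T^{1/2}b^\top I_{0AA}^{-1/2}H_{AAT}(\hat\beta_A-\beta_{0A})\to_d N(0,1)$.
\end{itemize}
\end{thm}

\noindent
Parts (a) and (b) use only assumptions made by UT. Part (c) uses one further condition, Assumption \ref{clt}(b), and Appendix \ref{counter} shows that it is false without that condition.

\section{Conclusion}\label{sec4}

We have proved the oracle inequality of UT, with smaller bounds, by evaluating the penalty at a shrunken argument. Once this is done, folded-concave penalties take essentially the same work as the Lasso. The argument is deterministic on $\mathcal{E}_1\cap\mathcal{E}_2$, so it applies to any time series model for which these two events can be controlled.

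\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Assumptions for the oracle property}\label{assprop}

\begin{ass}\label{sel}\rm
For some constants $c_H,c_I>0$:
\begin{itemize}
\item[(a)] $\|G_{0BT}\|_\infty\leq\lambda/2$ with probability tending to one;
\item[(b)] $(s/T)^{1/2}=o(\lambda)$, $\lambda=o(d)$, $d=o(1)$, and $p_\lambda'(d)=0$ for large $T$;
\item[(c)] the eigenvalues of $H_{AAT}$ are at least $c_H$ with probability tending to one;
\item[(d)] the eigenvalues of $I_{0AA}$ lie in $[c_I,1/c_I]$;
\item[(e)] $\max_{\|v\|_2=1}\|H_{BAT}v\|_\infty=O_p(1)$.
\end{itemize}
\end{ass}

\begin{ass}\label{clt}\rm
Let $x_{At}=(x_{tj})_{j\in A}$. For each $T$, the variables $\xi_t=b^\top I_{0AA}^{-1/2}x_{At}u_t$, $t\leq T$, are martingale differences, and
\begin{itemize}
\item[(a)] $\E|\xi_t|^{2+\epsilon}\leq c_\xi$ for some constants $\epsilon,c_\xi>0$;
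\item[(b)] $T^{-1}\sum_{t=1}^T\xi_t^2\to_p1$.
\end{itemize}
\end{ass}

\subsection{Proofs of Theorems \ref{main} and \ref{prop}}\label{proofs}

{\flushleft\bf Proof of Theorem \ref{main} }
By Assumption \ref{pen}, we have $(\lambda-\mu v)_+\leq p_\lambda'(v)\leq\lambda$ for $v>0$. Also, $p_\lambda$ is continuous at zero, since it is nonnegative and $p_\lambda(v)+\mu v^2/2$ is convex and vanishes there. Thus $p_\lambda$ is $\lambda$-Lipschitz, and for $\theta\in(0,1]$ and $v\geq0$,
\begin{equation}\label{shrink}
p_\lambda(v)\geq p_\lambda(\theta v)\geq\theta\lambda v-\theta^2\mu v^2/2.
\end{equation}

Work on $\mathcal{E}_1\cap\mathcal{E}_2$. On the closed set $\Theta$, the function $Q_T$ is continuous and, by $\mathcal{E}_2$, tends to infinity with $\|\beta\|_2$. It therefore attains its minimum, which is at most $Q_T(\beta_0)$.

Take any $\hat\beta\in\Theta$ with $Q_T(\hat\beta)\leq Q_T(\beta_0)$, and put $h=\hat\beta-\beta_0$ and $R=T^{-1}\|Xh\|_2^2$. From $\beta_0$ to $\hat\beta$, the least squares term changes by $R/2+G_{0T}^\top h$, which is at least $R/2-\lambda\|h\|_1/2$ by $\mathcal{E}_1$. This change is at most the decrease in the penalty. Adding $\theta\lambda\|h\|_1$ to both sides gives
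\[
\frac R2+\Bigl(\theta-\frac12\Bigr)\lambda\|h\|_1\leq\sum_{j=1}^pD_j,
\qquad D_j=\theta\lambda|h_j|+p_\lambda(|\beta_{0j}|)-p_\lambda(|\hat\beta_j|).
\]
For $j\in B$ we use \eqref{shrink} and $\mu/2<\gamma$. For $j\in A$ we use the Lipschitz bound and complete the square. This gives
\begin{align*}
D_j&=\theta\lambda|h_j|-p_\lambda(|h_j|)\leq\theta^2\gamma h_j^2 &&(j\in B),\\
D_j&\leq(1+\theta)\lambda|h_j|\leq\theta^2\gamma h_j^2+\Bigl(\frac{1+\theta}{2\theta}\Bigr)^2\frac{\lambda^2}{\gamma} &&(j\in A).
\end{align*}
Since $\|h\|_0\leq m$, we have $\gamma\|h\|_2^2\leq R$ by $\mathcal{E}_2$. Summing over $j$ therefore yields
\begin{equation}\label{master}
\Bigl(\frac12-\theta^2\Bigr)R+\Bigl(\theta-\frac12\Bigr)\lambda\|h\|_1
\leq\Bigl(\frac{1+\theta}{2\theta}\Bigr)^2\frac{s\lambda^2}{\gamma}.
\end{equation}
Taking $\theta=1/2$ gives $\gamma\|h\|_2^2\leq R\leq9s\lambda^2/\gamma$, which proves (a) and (c). Taking $\theta=2/3$ gives $R/18+\lambda\|h\|_1/6\leq25s\lambda^2/(16\gamma)$, so $\|h\|_1\leq75s\lambda/(8\gamma)$, which proves (b). The rightmost bounds follow from $0<2\gamma-\mu<2\gamma$. $\square$

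{\flushleft\bf Proof of Theorem \ref{prop} }
Let $\hat\beta$ be the least squares estimator on the true support. That is, $\hat\beta_B=0$ and $\hat\beta_A=\beta_{0A}+e$ with $e=-H_{AAT}^{-1}G_{0AT}$. If $H_{AAT}$ is singular, an event of vanishing probability, set $\hat\beta=0$. Then (a) holds. We have
\[
\E\|G_{0AT}\|_2^2=T^{-1}\operatorname{tr}I_{0AA}\leq s/(c_IT),
\]
so Markov's inequality and Assumption \ref{sel}(c) give (b). In particular, $\|e\|_2=o_p(\lambda)$.

Let $g$ be the gradient of the least squares term at $\hat\beta$. By Assumption \ref{sel}, with probability tending to one, $H_{AAT}$ is positive definite and
\[
\min_{j\in A}|\hat\beta_j|>d,\qquad g_A=0,\qquad
\|g_B\|_\infty=\|G_{0BT}+H_{BAT}e\|_\infty\leq3\lambda/4.
\]
For large $T$, the penalty is constant on $[d,\infty)$, because $p_\lambda'$ is nonnegative, nonincreasing and zero at $d$. Hence \eqref{shrink} with $\theta=1$ gives, for all sufficiently small $h\neq0$,
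\[
Q_T(\hat\beta+h)-Q_T(\hat\beta)\geq\frac12h^\top H_Th+\sum_{j\in B}\Bigl(\frac\lambda4|h_j|-\frac\mu2h_j^2\Bigr)>0.
\]
Indeed, both terms are nonnegative; the second is positive if $h_B\neq0$, and the first is positive otherwise. Thus $\hat\beta$ is a strict local minimizer.

When $H_{AAT}$ is invertible, the statistic in (c) equals $\sum_tz_{Tt}$ with $z_{Tt}=T^{-1/2}\xi_t$. By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array converge in distribution to $N(0,1)$ if $\E\max_tz_{Tt}^2\to0$ and $\sum_tz_{Tt}^2\to_p1$. The first condition follows from $\E\max_t|z_{Tt}|^{2+\epsilon}\leq c_\xi T^{-\epsilon/2}$, and the second is Assumption \ref{clt}(b). $\square$

\subsection{Failure of normality without Assumption \ref{clt}(b)}\label{counter}

Let $p=T$, $A=\{1\}$, $x_{t1}=1$, and $x_{tj}=(-1)^t$ for $j\geq2$. Let $u_t=\sigma\eta_t$, where the $\eta_t$ are i.i.d.\ standard normal, $\sigma>0$ is independent of them, and $\sigma^2$ equals $1/2$ or $3/2$ with equal probability. Use the MCP with $\lambda=T^{-1/3}$, and set $\beta_{01}=T^{-1/4}$.

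Then $H_{AAT}=I_{0AA}=1$, the entries of $H_{BAT}$ are bounded by one, and $\|G_{0BT}\|_\infty=O_p(T^{-1/2})$. The products $x_{tj}u_t$ are martingale differences whose moments of each order are uniformly bounded. Thus every hypothesis of Theorem 2 of UT holds.

Consider any local minimizer that has $\hat\beta_B=0$ with probability tending to one and satisfies (b). With probability tending to one, $\hat\beta_1$ lies where the penalty is flat, so the first-order condition makes it the sample mean of $y$. For $b=1$, the statistic in (c) is then $T^{-1/2}\sum_tu_t$, which has the law of $\sigma\eta_1$ for every $T$. This law has fourth moment $15/4$, so it is not $N(0,1)$.

\subsection{Related works}

The closest argument is that of UT, which relies on Lemmas 4(b) and 5 of Loh and Wainwright (2015). It is the shortest earlier route to the full theorem that we know. Its central step is Lemma 2 of UT, which with $h=\beta-\beta_0$ is used in the form
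\[
3\sum_jp_\lambda(|\beta_{0j}|)-\sum_jp_\lambda(|\beta_j|)\leq3\lambda\|h_A\|_1-\lambda\|h_B\|_1
\]
whenever the left side is positive. As printed, this fails at $\beta=\beta_0\neq0$. The valid form compares the penalty on the $s$ largest coordinates of $h$ with the penalty on the remaining ones, using the monotonicity of $p_\lambda(v)/v$. Our proof removes this step, together with the subadditivity argument before it and the cone condition after it.

The case $\theta=1$ of \eqref{shrink} is Lemma 4(b) of Loh and Wainwright (2015). Applying it directly on $B$ is a known shortcut; Takbiri (2026) is a recent example, for stationary points of a different loss. In the present problem, the shortcut gives
\[
(\gamma-\mu)\|h\|_2^2+\lambda\|h_B\|_1\leq3\lambda\|h_A\|_1.
\]
This yields no error bound for $\mu/2<\gamma\leq\mu$, so it does not prove the theorem.

Two further ingredients are familiar. Maximizing the right side of \eqref{shrink} over $\theta$ gives the MCP with $a=1/\mu$, so \eqref{shrink} is a form of the extremal property behind the construction of Zhang (2010). Keeping an $\ell_1$ term on the left and completing the square comes from the Lasso proof in B\"uhlmann and van de Geer (2011, Ch.\ 6). Our contribution is to use \eqref{shrink} with a fixed $\theta<1$ in place of the rearrangement lemma, a step we have not seen elsewhere.

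Other results on concave penalties have different scopes. Loh and Wainwright (2015) cover all stationary points under an $\ell_1$ side constraint, whereas Theorem \ref{main} covers sparse points whose objective value is at most that of $\beta_0$. Zhang and Zhang (2012) and Pan and Zhang (2013) study global minimizers under a null consistency condition, and Feng and Zhang (2017) study local solutions under a restricted eigenvalue condition. For Theorem \ref{prop}, verifying that the least squares estimator on the true support is a local minimizer is a standard method (Kim et al., 2008), and we claim no novelty for it.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item B\"uhlmann, P. and S. van de Geer (2011). {\it Statistics for High-Dimensional Data}. Springer.
\item Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it Journal of the American Statistical Association} 96, 1348--1360.
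\item Feng, L. and C.-H. Zhang (2017). Sorted concave penalized regression. arXiv:1712.09941.
\item Kim, Y., H. Choi and H.-S. Oh (2008). Smoothly clipped absolute deviation on high dimensions. {\it Journal of the American Statistical Association} 103, 1665--1673.
\item Loh, P.-L. and M. J. Wainwright (2015). Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima. {\it Journal of Machine Learning Research} 16, 559--616.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Annals of Probability} 2, 620--628.
\item Pan, Z. and C. Zhang (2013). Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. arXiv:1306.3343.
\item Takbiri, R. (2026). Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it Journal of the Royal Statistical Society, Series B} 58, 267--288.
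\item Uematsu, Y. and S. Tanaka (2017). Macroeconomic forecasting and variable selection with a very large number of predictors: A penalized regression approach. arXiv:1508.04217, version dated March 3, 2017. All our comments refer to this version.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Annals of Statistics} 38, 894--942.
\item Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statistical Science} 27, 576--593.
\end{list}

\end{document}
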